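# On cycles and turnpikes in the infinite-horizon optimal control of age-structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the long-run behaviour of autonomous, concave, discounted age-structured problems in which productivity never rises with age. The main result is that a state-dependent boundary condition can make permanent cycles optimal. In particular, the Cass–Koopmans convergence theorem does not extend to general monotone depreciation. We construct a one-sector growth model with smooth, strictly concave utility and production functions whose unique optimal path, from a suitable initial state, is periodic and non-constant. Its productivity profile is nonincreasing and arbitrarily close to a constant over a long life-span. Such a cycle cannot come from a Hopf bifurcation at the steady state.

In the opposite direction, when the boundary condition does not depend on the state, optimal solutions with bounded prices converge at every discount rate. This requires coercive, strictly convex cohort costs and Hamiltonians with decreasing differences. Controlled mortality and state constraints are allowed.

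**Keywords:** age-structured systems, infinite horizon, optimal cycles, turnpike, vintage capital

**MSC Classification:** 49K20, 49N20, 91B62, 45M15

## 1 Introduction

Age-structured control problems describe the management of populations and of capital of different vintages. Skritek and Veliov [12] obtained a maximum principle for such problems on an infinite horizon. Their systems are affine, and the boundary condition may depend on the state, so that the present stock produces the newborn. The present paper asks whether the optimal age distribution settles down, and how the answer depends on this feature of the boundary condition.

The basic example is one-sector optimal growth, where the output of existing machines is divided between consumption and new machines. With exponential depreciation, optimal paths converge at every discount rate [6, 10]. Benhabib and Rustichini [2] studied general depreciation profiles. The permanent oscillations known to us in continuous-time growth models rely on linear utility [2, 3], on productivity that rises with age through gestation lags or learning [2], or on several sectors [1]. With a linear technology, isoelastic utility and machines of fixed life-span, the oscillations die out [4]. We know of no global result for strictly concave data and a general nonincreasing profile.

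Linearization suggests that convergence should hold in this case, since the characteristic equation never has a root on the imaginary axis (Proposition 1). Theorem 1 shows that it can nevertheless fail. The example has a long life-span and specially constructed utility and production functions. The same construction gives cycles in the affine class of [12], under the dominating-discount condition used there. The situation resembles the counterexamples to the Aizerman and Kalman conjectures on feedback stability [9].

Theorem 2 shows that the state dependence of the boundary condition is essential. Without it, solutions with bounded prices converge at every discount rate for a wide class of nonlinear, strictly convex cohort problems. The structural assumption is that, at a given shadow price, a larger cohort does not have larger net growth.

The classical global turnpike theorems need a discount rate that is small relative to the curvature of the Hamiltonian [5]. The closest earlier results are those of Scheinkman [11], on finite-dimensional separable Hamiltonians, and of Faggian, Gozzi and Kort [7]. The latter determine the stationary distribution for linear vintage dynamics without state constraints, and give abstract sufficient conditions for its stability. Separability also plays a role in the delay problems of [14].

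Section 2 states the problem and Section 3 collects auxiliary material. The theorems are formulated in Section 4 and proved in Section 5. Section 6 gives applications, and the Appendix contains the proofs of the lemmas.

## 2 Formulation of the problem

Let $r>0$ and $0<\omega<\infty$. Consider the problem

$$\max_{u,v}\int_0^\infty e^{-rt}\Big[p(z(t))-\sum_{i=1}^n\ell_i(v_i(t))-\sum_{i=1}^n\int_0^\omega L_i(a,y_i(t,a),u_i(t,a))\,da\Big]dt \tag{1}$$

subject to

$$\mathcal Dy(t,a)=u(t,a),\qquad y(0,a)=y_0(a), \tag{2}$$

$$y(t,0)=f(z(t))+v(t), \tag{3}$$

$$z_i(t)=\int_0^\omega h_i(a)\,y_i(t,a)\,da . \tag{4}$$

Here $\mathcal D=\partial_t+\partial_a$ is the derivative along characteristics. The function $p:\mathbf R^n\to\mathbf R$ is concave and $C^1$. Each productivity profile $h_i$ is bounded, nonincreasing and positive on $[0,\omega)$.

The costs $\ell_i$ and $L_i$ may take the value $+\infty$, which incorporates constraints. A nonlinear controlled equation is put in the form (2) by letting $L_i(a,y,u)$ be the least cost of the net growth $u$ at the stock $y$.

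A process is *admissible* if $y$ is measurable, locally bounded and absolutely continuous on almost every characteristic, (2)–(4) hold almost everywhere, and the costs are locally integrable. Let $J_T$ be the integral (1) truncated at $T$. As in [5, 12], an admissible process is *weakly overtaking optimal* (WOO) if $\limsup_{T\to\infty}(J_T-\tilde J_T)\ge0$ for the values $\tilde J_T$ of every admissible process. When all the integrals converge, this is ordinary optimality.

Two special cases have $n=1$ and $u=0$. Then $y(t,a)=B(t-a)$, where $B$ is given on $[-\omega,0]$, and $z(t)=\int_0^\omega h(a)B(t-a)\,da$. The first is the *growth model*

$$\max\int_0^\infty e^{-rt}U(c(t))\,dt,\qquad B=f(z)-c,\quad B\ge0,\quad c\ge 0. \tag{5}$$

The second is the *affine model*

$$\max\int_0^\infty e^{-rt}\big[p(z(t))-\ell(v(t))\big]dt,\qquad B=\Phi z+v,\quad v\in[\underline v,\overline v]. \tag{6}$$

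A continuous function on $[0,\infty)$ is called *neoclassical* if it vanishes at $0$, is $C^\infty$ on $(0,\infty)$ with negative second derivative, and its first derivative decreases from $+\infty$ to $0$.

The following assumptions are used in the convergence theorem. They are imposed for each $i$, and we omit this index when dealing with a single type.

**Assumption (A1).** $L$ is Borel measurable. The functions $L(a,\cdot,\cdot)$ and $\ell$ are convex and lower semicontinuous. For some $c,C>0$,

$$L(a,y,u)\ge c\,(|u|-C|y|)_+^2-C(1+|y|),\qquad \ell(v)\ge cv^2-C .$$

There is a Lipschitz function $x^\circ$ such that $\ell(x^\circ(0))<\infty$ and $L(a,x^\circ(a),(x^\circ)'(a))$ is essentially bounded.

**Assumption (A2).** The Hamiltonian $H(a,y,\xi)=\sup_u[\xi u-L(a,y,u)]\in[-\infty,\infty)$ has decreasing differences: for $y_1\le y_2$ and $\xi_1\le\xi_2$,

$$H(a,y_1,\xi_1)+H(a,y_2,\xi_2)\le H(a,y_1,\xi_2)+H(a,y_2,\xi_1).$$

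For smooth $H$, (A2) means $H_{y\xi}\le0$.

## 3 Preliminaries

**3.1. Periodic resolvents.** Put $\hat h(\lambda)=\int_0^\omega e^{-\lambda a}h(a)\,da$. Let $\lambda=s+i\nu$ with $s\ge0$ and $\nu>0$. Extend $h$ by zero and write $e^{-sa}h(a)=F((a,\infty))$ a.e., with a finite positive measure $F$. Then $\hat h(\lambda)=(i\nu)^{-1}\int(1-e^{-i\nu a})\,dF(a)$. Hence

$$\text{either }\ \operatorname{Im}\hat h(\lambda)<0\ \text{ or }\ \hat h(\lambda)=0. \tag{7}$$

In particular, $1-b\hat h(\lambda)\ne0$ for real $b$.

Let $\mathbf T=\mathbf R/4\pi\mathbf Z$, with distance $d$ and mean value $\langle\cdot\rangle$. We write

$$(R*\mu)(t)=\int_{\mathbf T}R(t-a)\,d\mu(a),\qquad (R\star w)(t)=\int_{\mathbf T}R(a)\,w(t+a)\,da,$$

and identify densities with measures. For $s=0,1$, let $R_s$ be the function of mean zero with Fourier coefficients

$$\int_{\mathbf T}e^{-\lambda t}R_s(t)\,dt=\frac{\hat h(s+\lambda)}{1-b\hat h(s+\lambda)},\qquad \lambda\in\tfrac i2\mathbf Z\setminus\{0\}.$$

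It is the sum of the mean-zero part of the periodization of $e^{-sa}h(a)$ and a series with coefficients $b\hat h^2/(1-b\hat h)=O(|\lambda|^{-2})$. Thus $R_s$ has bounded variation. For bounded $v$ and $w$, the functions $k=R_0*v$ and $q=-R_1\star w$ have mean zero and satisfy

$$k(t)=\int_0^\omega h(a)\,[bk+v-\langle v\rangle](t-a)\,da,\qquad q(t)=\int_0^\omega e^{-a}h(a)\,[bq-w+\langle w\rangle](t+a)\,da. \tag{8}$$

**3.2. The response to two pulses.** Let $R^\circ$ be the resolvent $R_0$ for $h\equiv1$, $\omega=3\pi$ and $b=1$. Then

$$(R^\circ)'=R^\circ-R^\circ(\cdot-3\pi)+\delta_0-\delta_{3\pi}. \tag{9}$$

Put $K_\sigma(t)=R^\circ(t)-R^\circ(t-2\pi-\sigma)$. For $|\sigma|\le1/4$, this function is uniformly Lipschitz between its jumps at $0$, $\pi+\sigma$, $2\pi+\sigma$ and $3\pi$.

**Lemma 1.** *There are $\sigma_0\in(0,1/4)$ and $c_0>0$ such that, for $|\sigma|\le\sigma_0$ and a.e. $t$,*

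$$K_\sigma((\pi+\sigma)-)+c_0\,d(t,\pi+\sigma)\le K_\sigma(t)\le K_\sigma(3\pi-)-c_0\,d(t,3\pi).$$

Thus the extreme responses occur at the echoes of the pulses, $3\pi$ after the pulses themselves.

**3.3. The problem of a single cohort.** For absolutely continuous $x$ on $[0,\omega]$, put

$$\mathcal C(x)=\ell(x(0))+\int_0^\omega e^{-ra}L(a,x,x')\,da .$$

A *response* to a continuous price $\zeta$ is a maximizer of $\int_0^\omega e^{-ra}\zeta hx\,da-\mathcal C(x)$. Let $\mathcal X(\theta)$ be the set of responses to the constant price $r\theta$.

**Lemma 2.** *Assume (A1).*

*(i) Responses exist, and responses to uniformly bounded prices are bounded in $H^1(0,\omega)$. If $\zeta_j\to\zeta$ uniformly, then responses to $\zeta_j$ have a subsequence converging uniformly to a response to $\zeta$.*

*(ii) Each $\mathcal X(\theta)$ is convex and has a least and a greatest element. If $\theta<\tilde\theta$, $x\in\mathcal X(\theta)$ and $\tilde x\in\mathcal X(\tilde\theta)$, then $x\le\tilde x$. For all but countably many $\theta$, $\mathcal X(\theta)$ is a singleton.*

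Choose $x_\theta\in\mathcal X(\theta)$ for each $\theta$. The next inequality is the key to the convergence theorem. Although the cohort discounts, no discount factor appears under the integral.

**Lemma 3.** *Assume (A1), (A2). Let $Q\in C^1[0,\omega]$, and let $x$ be a response to $\zeta=rQ-Q'$. Then*

$$\int_0^\omega h(a)\,\big[x(a)-x_{Q(a)}(a)\big]\,Q'(a)\,da\le0. \tag{10}$$

## 4 Main results: cycles and convergence

**Theorem 1.** *Let $r>0$ and $\eta_0>0$. In each of the following cases there are data as described, a number $\omega$, a nonincreasing $h\in C^\infty[0,\omega]$ with $1-\eta_0\le h\le1$, and a smooth positive $y_0$ such that the problem has a unique optimal solution. This solution is smooth and periodic with period $4\pi/r$, has $B>0$, and has non-constant $z$ and non-constant control.*

*(a) The growth model (5), with neoclassical $U$ and $f$.*

*(b) The affine model (6), with smooth $p$ and $\ell$ satisfying $p''<0<\ell''$, with $p'$ bounded, and with $0<\Phi\hat h(r)<1$.*

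The last inequality is condition (31) in Assumption (A3') of [12].

An interior steady state of (5) satisfies $b\hat h(r)=1$, where $b=f'(z^*)$. Linearizing the state equation and the optimality condition

$$U'(c(t))=\int_0^\omega e^{-ra}h(a)\,U'(c(t+a))\,f'(z(t+a))\,da$$

gives the characteristic equation

$$\big(1-b\hat h(\lambda)\big)\big(1-b\hat h(r-\lambda)\big)+s\,\hat h(\lambda)\,\hat h(r-\lambda)=0,\qquad s=U'f''/U''>0. \tag{11}$$

**Proposition 1.** *For every nonincreasing profile $h$, equation (11) has no root with $0\le\operatorname{Re}\lambda\le r$.*

*Proof.* For real $\lambda\in[0,r]$, both brackets are nonpositive and the last term is positive. By symmetry it remains to consider $\operatorname{Im}\lambda>0$. Both brackets are then nonzero, so at a root neither transform vanishes. Hence $(1/\hat h(\lambda)-b)(1/\hat h(r-\lambda)-b)=-s$. By (7), the factors lie in the open upper and lower half-planes respectively, so their product cannot be negative. □

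The cycle in Theorem 1(a) therefore does not bifurcate from the steady state. The construction takes $r\omega$ large and makes no assertion about the stability of the cycle. It does not decide whether cycles occur when $h$ is exactly constant.

Now let $f=0$. Call $y^*=(y_i^*)$ a *stationary state* with price $r\theta^*$ if

$$y_i^*\in\mathcal X_i(\theta_i^*),\qquad r\theta^*=\nabla p(z^*),\qquad z_i^*=\int_0^\omega h_iy_i^*\,da .$$

**Theorem 2.** *Let $f=0$, let (A1), (A2) hold, and let $r>0$ be arbitrary. Consider a WOO solution of (1)–(4) along which $\zeta(t)=\nabla p(z(t))$ is bounded. Then stationary states exist, they all have the same price $r\theta^*$, and $\zeta(t)\to r\theta^*$.*

*If in addition each $\mathcal C_i$ is strictly convex on its domain, then the stationary state is unique and*

$$\lim_{T\to\infty}\ \operatorname*{ess\,sup}_{s\ge T}\ \max_{a\in[0,\omega]}|y(s+a,a)-y^*(a)|=0 .$$

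The price is bounded if $\nabla p$ is bounded, as in Assumption (A2) of [12], or if the constraints keep $y$ bounded.

In Theorem 1(b) we have $H=0$, and all assumptions of Theorem 2, including strict convexity, hold except $f=0$.

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 1

We first describe the idea. Investment receives a positive pulse at time $0$ and a negative one at $2\pi$. By Lemma 1, output is then highest at $-\pi$ and lowest at $\pi$. If the curvature of $f$ is concentrated at these extremes, the price of a machine is nearly a square wave, high on $(-\pi,\pi)$. A slight early loss of productivity puts the maximum of this wave at $0$ and its minimum at $2\pi$, where the pulses require them. A fixed point argument makes this exact.

By rescaling time we may take $r=1$. For bounded $k$ on $\mathbf T$, define the probability density

$$G[k]=e^{Nk}\Big/\int_{\mathbf T}e^{Nk}\,dt .$$

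The parameters will be chosen in the following order: $\delta$; then $\delta_1,\gamma$; then $\eta$; then $N$; finally $j,\vartheta,\varepsilon$.

**Part 1: the profiles.** Fix a smooth nonincreasing $\kappa\ge0$ on $(-1,\infty)$, equal to $(1+x)^{-2}$ for $x\le1/2$ and to $0$ for $x\ge1$. Put

$$X(x)=\exp\Big(-\int_x^\infty\kappa\Big)\ \ (x>-1),\qquad X(x)=0\ \ (x\le-1).$$

Then $g(a)=X'(\pi-a)$ is a smooth probability density supported in $[\pi-1,\pi+1]$. Let $\Lambda$ be a primitive of $X'-X=(\kappa-1)X$. It has a unique global maximum, at $0$, and $\Lambda''(0)<0$.

For $|\tau|\le\sigma_0$, small $\eta>0$ and $\vartheta\ge0$, and a large integer $j$, put

$$g_\tau=g(\cdot-\tau),\quad h(a)=1-\eta\int_0^ae^sg_\tau(s)\,ds,\quad \omega=3\pi+4\pi j,\quad b=\frac{1-\vartheta}{\hat h(1)} .$$

The mean-zero part of the periodization of $h$ does not depend on $j$, and differs by $O(\eta)$ from that of $\mathbf 1_{[0,3\pi]}$. The decomposition of $R_s$ in Section 3.1, together with (7), gives the following facts, uniformly in $\tau$.

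- $R_0\to R^\circ$ uniformly as $(\eta,\vartheta,1/j)\to0$.
- For fixed $\eta$, $R_1\to R_1^\infty$ uniformly as $(\vartheta,1/j)\to0$. Here $R_1^\infty$ corresponds to $\omega=\infty$ and $b=1/(1-\eta)$.
- For small $\eta,\vartheta,1/j$, the total variations of $R_0$ and $R_1$ are bounded by an absolute constant $C_1$.

**Part 2: from investment to output.** Let $\mathcal P$ be the set of probability measures on $\mathbf T$ with $\int d(t,0)\,d\mu\le\delta_1$. Let $T_s$ denote translation of measures by $s$.

We claim that for each small $\delta>0$ there are $\delta_1,\gamma>0$ with the following property. Suppose that $|\sigma|\le\sigma_0$, $\mu_\pm\in\mathcal P$, and

$$\|R_0-R^\circ\|_\infty\le\delta_1,\qquad \|k-R_0*(\mu_+-T_{2\pi+\sigma}\mu_-)\|_\infty\le\delta_1. \tag{12}$$

Then, for every $N$ and with $e_N=\gamma^{-1}e^{-\gamma N}$,

$$G[k](t)\le e_N\ \text{ if } d(t,3\pi)\ge\delta,\qquad G[-k](t)\le e_N\ \text{ if } d(t,\pi+\sigma)\ge\delta. \tag{13}$$

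Indeed, $\mu_\pm$ have mass at most $\sqrt{\delta_1}$ outside $[-\sqrt{\delta_1},\sqrt{\delta_1}]$, and the jumps of the two terms of $K_\sigma$ are separated. Hence, up to $O(\sqrt{\delta_1})$, the value $k(t)$ lies between the infimum and the supremum of $K_\sigma$ on $[t-\sqrt{\delta_1},t+\sqrt{\delta_1}]$.

For small $\delta_1$, Lemma 1 gives $k\le K_\sigma(3\pi-)-\frac23c_0\delta$ where $d(t,3\pi)\ge\delta$. Also $k\ge K_\sigma(3\pi-)-\frac13c_0\delta$ on an interval to the left of $3\pi$ whose length depends only on $\delta$. This proves the first bound in (13), and the second follows in the same way.

**Part 3: from output to prices.** Assume (13), and put $w=G[k]-G[-k]$ and $q=-R_1^\infty\star w$. In this part $b=1/(1-\eta)$, $\Delta=\delta+\eta+e_N$, and the constants in $O(\cdot)$ are absolute.

Differentiating (8) and using $b-1=\eta b$, we obtain $q=q_0+\eta q_1$, where $q_0,q_1$ have mean zero and

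$$q_0'=w,\qquad q_1'=b\,(g_\tau\star q-q)-g_\tau\star w. \tag{14}$$

Since $\|w\|_1\le2$, the functions $q$, $q_1$ and $q_1'$ are $O(1)$.

Let $I_+=[-\pi+\delta,\pi+\sigma-\delta]$ and $I_-=[\pi+\sigma+\delta,3\pi-\delta]$. Up to $O(e_N)$, the function $q_0$ equals a constant $a_0$ on $I_+$, equals $a_0-1$ on $I_-$, and lies between these values elsewhere. On $I_+$, with $x=t-\sigma+\tau$, we therefore have

$$g_\tau\star q-q=-X(x)+O(\Delta),\quad g_\tau\star w=-X'(x)+O(\Delta),\quad (g_\tau\star w)'=-X''(x)+O(\Delta).$$

On $I_-$ the same formulas hold with the opposite signs and with $x=t-2\pi+\tau$. We insert them in (14) and in its derivative, using $q'=w+O(\eta)$. For $l=1,2$ this gives

$$q_1^{(l)}(t)=\Lambda^{(l)}(t-\sigma+\tau)+O(\Delta)\ \text{ on } I_+,\qquad q_1^{(l)}(t)=-\Lambda^{(l)}(t-2\pi+\tau)+O(\Delta)\ \text{ on } I_- .$$

So, for small $\Delta$, there are points

$$t_+=\sigma-\tau+O(\Delta),\qquad t_-=2\pi-\tau+O(\Delta) \tag{15}$$

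such that $\pm(q_1(t)-q_1(t_\pm))\le-c\,d(t,t_\pm)^2$ on $I_\pm$, with an absolute $c>0$. Since $q_1'=O(1)$, this extends, with a smaller $c$, to the two gaps between $I_+$ and $I_-$. The values of $q$ on $I_+$ exceed those on $I_-$ by $1-O(\Delta)$. Consequently

$$\pm\big(q(t)-q(t_\pm)\big)\le-c\eta\,d(t,t_\pm)^2+O(e_N)\qquad\text{on }\mathbf T .$$

Moreover $q'=O(1)$ near $t_\pm$, and $Ne_N\to0$. Hence, for fixed $\delta$ and $\eta$,

$$\int_{\mathbf T}d(t,t_\pm)\,G[\pm\tilde q]\,dt\to0\quad\text{as }N\to\infty, \tag{16}$$

uniformly in $k,\sigma,\tau$ and in all $\tilde q$ with $\|\tilde q-q\|_\infty\le1/N$.

Define the centres $c_\pm$ near $t_\pm$ by requiring that $e^{-ic_\pm/2}\int e^{it/2}G[\pm\tilde q]\,dt$ be positive. They depend continuously on $\tilde q$, and $c_\pm-t_\pm\to0$ by (16).

We now fix $\delta$, and then $\eta$, so small that the errors in (15) are below $\sigma_0/2$ for large $N$. We also require $h\ge1-\eta_0$ and the first inequality in (12) for small $\vartheta,1/j$. Then we fix $N$ so large that $e_N<1/(4\pi)$ and

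$$|c_+-\sigma+\tau|\le\sigma_0,\qquad |c_--2\pi+\tau|\le\sigma_0,\qquad T_{-c_\pm}G[\pm\tilde q]\in\mathcal P. \tag{17}$$

**Part 4: the fixed point.** Let $\mathcal B$ be the set of mean-zero functions on $\mathbf T$ with total variation at most $3C_1$. It is convex, bounded in $L_\infty$ and compact in $L_1$. For $k,q\in\mathcal B$ and $\varepsilon\ge0$, define

$$\varphi(x)=\frac{e^{Nx}}{\int e^{Nq}}-\frac{e^{-Nx}}{\int e^{-Nq}},\qquad \psi(x)=\frac{e^{Nx}}{\int e^{Nk}}-\frac{e^{-Nx}}{\int e^{-Nk}}-\varepsilon\big\langle q\,(G[k]-G[-k])\big\rangle,$$

and $\Psi(x)=\int_0^x\psi$. Then $\varphi'>0$, $\psi'>0$ and $\langle(1+\varepsilon q)\psi(k)\rangle=0$. Since $N$ is fixed, both $\varepsilon\Psi(k)$ and

$$e:=(1+\varepsilon q)\psi(k)-G[k]+G[-k]$$

tend to zero in $L_\infty$ as $\varepsilon\to0$, uniformly on $\mathcal B^2$.

On $\mathcal P^2\times\mathcal B^2\times[-\sigma_0,\sigma_0]^2$, send $(\mu_+,\mu_-,k,q,\sigma,\tau)$ to

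$$\tilde k=R_0*\big(\mu_+-T_{2\pi+\sigma}\mu_--\varepsilon\Psi(k)\big),\qquad \tilde q=-R_1\star\big(G[\tilde k]-G[-\tilde k]+e\big),$$

$$\tilde\mu_\pm=T_{-c_\pm}G[\pm\tilde q],\qquad \tilde\sigma=\sigma-\tfrac12(E_1-E_2),\qquad \tilde\tau=\tau+\tfrac12(E_1+E_2),$$

where $E_1=c_+$ and $E_2=c_--2\pi-\sigma$.

Let $1/j$, $\vartheta$ and $\varepsilon$ be small. Then $\tilde k,\tilde q\in\mathcal B$, and $\tilde k$ satisfies (12). Also $\tilde q$ is within $1/N$ of the function associated with $\tilde k$ in Part 3. By (17), the map sends its domain into itself.

The map is continuous for the weak\* topology on $\mathcal P$ and the $L_1$ topology on $\mathcal B$. The Schauder–Tychonoff theorem gives a fixed point.

At this point $E_1=E_2=0$. Hence $\mu_+=G[q]$ and $T_{2\pi+\sigma}\mu_-=G[-q]$, so that

$$k=R_0*\big(\varphi(q)-\varepsilon\Psi(k)\big),\qquad q=-R_1\star\big((1+\varepsilon q)\psi(k)\big). \tag{18}$$

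Convolution with a function of bounded variation gains one derivative, so $k$ and $q$ are smooth. They are non-constant by (13) and (17).

**Part 5: the data and optimality.** Put

$$\hat B=\bar B+bk+\varphi(q)-\varepsilon\Psi(k),$$

with a constant $\bar B$ so large that $\hat B>0$, and let $y_0(a)=\hat B(-a)$. By (8) and (18), the corresponding aggregate is $\hat z=\bar z+k$, where $\bar z=\hat h(0)\langle\hat B\rangle$.

*Case (a).* Take $\vartheta=0$ and $\varepsilon>0$. On neighbourhoods of the ranges of $k$ and $q$ respectively, define

$$f(\bar z+x)=\bar B+\bar c+bx-\varepsilon\Psi(x),\qquad U'(\bar c-\varphi(x))=1+\varepsilon x .$$

For small $\varepsilon$ we have $f',U'>0$ and $f'',U''<0$ there. Take $\bar c$ so large that $\hat c:=f(\hat z)-\hat B=\bar c-\varphi(q)>0$ and $f(\hat z)>\hat zf'(\hat z)$. Then $f$ and $U$ extend to neoclassical functions. Put

$$Q=U'(\hat c)=1+\varepsilon q,\qquad \zeta=Qf'(\hat z)=b+\varepsilon\big[bq-(1+\varepsilon q)\psi(k)\big].$$

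*Case (b).* Take $\varepsilon=0$, $\vartheta>0$ and $\Phi=b$. The control is $\hat v=v_0+\varphi(q)$, where $v_0=\bar B-b\bar z$. Choose $[\underline v,\overline v]$ to contain its range in the interior. Define $\ell'(v_0+\varphi(x))=x$, and $p'(\bar z+x)=-\psi(x)$ near the range of $k$. Extend $p$ with $p''<0$ and $p'$ bounded. Put

$$Q=\ell'(\hat v)=q,\qquad \zeta=p'(\hat z)+bQ=bq-\psi(k).$$

In both cases (8) and (18) give

$$Q(t)=\int_0^\omega e^{-a}h(a)\,\zeta(t+a)\,da. \tag{19}$$

Every admissible $B$ satisfies $\int_0^\infty e^{-t}|B|\,dt<\infty$. In (a), $B$ is bounded because $f$ is sublinear. In (b), the claim follows from $\Phi\hat h(1)<1$ and the bound on $v$. Thus all objective integrals converge absolutely.

By concavity, the objective value of any admissible process minus that of the periodic one is at most

$$\int_0^\infty e^{-t}\big[\zeta\,(z-\hat z)-Q\,(B-\hat B)\big]dt .$$

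Since $B=\hat B$ on $[-\omega,0]$, this integral vanishes by (19) and Fubini's theorem. By strict concavity, equality of the objective values forces equality of the controls and of the aggregates. The periodic process is therefore the unique optimum. □

### 5.2 Proof of Theorem 2

**Part 1: each cohort responds to the price.** Write $y^s(a)=y(s+a,a)$. Fix a type $i$, and let

$$\Pi_s(x)=\int_0^\omega e^{-ra}\zeta_i(s+a)h_i(a)x(a)\,da-\mathcal C_i(x).$$

Take $x$ with $\mathcal C_i(x)<\infty$, and replace $y_i^s$ by $x$ for $s\in[\sigma,\sigma+\alpha]$. Since $f=0$, the other cohorts need not change. The aggregate changes by $O(\alpha)$ on a bounded interval. For all large $T$, the change of $J_T$ is independent of $T$ and equals

$$\int_\sigma^{\sigma+\alpha}e^{-rs}\big[\Pi_s(x)-\Pi_s(y_i^s)\big]ds+o(\alpha).$$

It is nonpositive by the WOO property. Hence $\Pi_s(x)\le\Pi_s(y_i^s)$ for a.e. $s$.

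Apply this to a countable dense subset of the graph of $\mathcal C_i$ in $C[0,\omega]\times\mathbf R$. It follows that $y_i^s$ is a response to $\zeta_i(s+\cdot)$ for a.e. $s\ge0$.

By Lemma 2, these functions are bounded in $H^1$. Therefore $z_i(t)=\int_{t-\omega}^th_i(t-s)\,y_i^s(t-s)\,ds$ is bounded and uniformly continuous on $[\omega,\infty)$.

**Part 2: a dissipation inequality.** Put $Q(t)=\int_t^\infty e^{-r(s-t)}\zeta(s)\,ds$. Both $Q$ and $Q'=rQ-\zeta$ are bounded. Let $S_i(\theta)=\int_0^\omega h_i\,x_{i,\theta}\,da$.

Apply Lemma 3 to each cohort, integrate over $s\in[\omega,T]$, and sum over $i$. The resulting parallelogram differs from $[\omega,T]\times[0,\omega]$ by two triangles, on which the integrand is bounded. Thus

$$\int_\omega^T z\cdot Q'\,dt\le\sum_i\int_\omega^TS_i(Q_i)\,Q_i'\,dt+C\le C', \tag{20}$$

with constants independent of $T$.

The next step is a form of the Zames–Falb inequality [15]. By concavity,

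$$\Gamma(t,s):=p(z(s))+\zeta(s)\cdot(z(t)-z(s))-p(z(t))\ge0 .$$

The function $W(t)=\int_t^\infty e^{-r(s-t)}[p(z)-\zeta\cdot z](s)\,ds$ is bounded, and direct calculation gives

$$r\int_t^\infty e^{-r(s-t)}\,\Gamma(t,s)\,ds=W'(t)+z(t)\cdot Q'(t).$$

Together with (20), this yields

$$\int_\omega^\infty\!\!\int_t^\infty e^{-r(s-t)}\,\Gamma(t,s)\,ds\,dt<\infty. \tag{21}$$

**Part 3: passage to the limit.** Let $t_j\to\infty$. Along a subsequence, $z(t_j+\cdot)\to\bar z$ locally uniformly on $\mathbf R$. By (21), the gap $\Gamma$ formed with $\bar z$ vanishes for $t\le s$.

A tangent plane of $p$ that touches its graph at two points gives the gradient at both. Hence $\nabla p(\bar z(\cdot))$ is a constant $r\theta$, and $\zeta(t_j+\cdot)\to r\theta$ locally uniformly.

By Lemma 2(i), the cohorts $y_i^s$ with $|s-t_j|\le2\omega$ approach $\mathcal X_i(\theta_i)$, essentially uniformly in $s$. So $\bar z_i(0)$ lies between the outputs of the least and greatest elements of this convex set, and equals the output of one of its elements. Thus $r\theta$ is the price of a stationary state.

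For two stationary states, $(\theta-\tilde\theta)\cdot(z^*-\tilde z^*)$ is nonnegative by Lemma 2(ii) and nonpositive by concavity. Both concavity gaps between $z^*$ and $\tilde z^*$ therefore vanish, and $\theta=\tilde\theta$. Hence $\zeta(t)\to r\theta^*$.

Under strict convexity each $\mathcal X_i(\theta_i^*)$ is a singleton, and the last assertion follows from Lemma 2(i). □

## 6 Selected applications

In Sections 6.1 and 6.2 the cost $\ell$ satisfies (A1), with $\ell(0)<\infty$. The Borel operating cost $g(a,y)\ge-C(1+|y|)$ is convex and lower semicontinuous in $y$, with $g(a,0)$ bounded.

### 6.1 Investment with state constraints

Consider the stationary version of the models in [7, 8], where $\mathcal Dy=\iota-\mu(a)y$ with a bounded $\mu\ge0$. Let the Borel investment cost $c(a,\iota)$ be convex, lower semicontinuous and uniformly quadratically coercive in $\iota$, with $c(a,0)$ bounded. Writing $c^*$ for its conjugate, we have

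$$H=c^*(a,\xi)-\mu(a)\,y\,\xi-g(a,y).$$

Assumptions (A1) and (A2) hold, so Theorem 2 applies to WOO solutions with bounded marginal revenue. The constraint $y\ge0$, which is checked only a posteriori in [7], can be included in $g$.

### 6.2 Maintenance, scrapping and harvesting

Let $\mathcal Dy=-my$ and $y\ge0$, where the mortality $m(t,a)\in[m_0,m_1]$ is a control and $m_0\ge0$. Let its cost be $y\,\kappa(a,m)$, with $\kappa$ continuous and convex in $m$. A negative $\kappa$ represents income from scrap or catch. Then, for $y\ge0$,

$$H=y\max_{m\in[m_0,m_1]}\big[-m\xi-\kappa(a,m)\big]-g(a,y).$$

The maximum is nonincreasing in $\xi$, so (A2) holds. Assumption (A1) holds because $|u|\le m_1y$. Theorem 2 thus covers endogenous lifetimes, provided that the inflow is purchased.

### 6.3 Self-renewing populations

In (5), interpret $z$ as the spawning stock, $f(z)$ as recruitment and $c$ as the catch of recruits. Theorem 1(a) shows that a fluctuating catch can be uniquely optimal although utility and recruitment are strictly concave and net fertility never rises with age.

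## Appendix

**Proof of Lemma 1.** The function $K_0$ changes sign under translation by $2\pi$. For $0<t<\pi$ put $Z(t)=K_0(t)+iK_0(t+\pi)$. By (9),

$$Z'=(1+i)Z,\qquad Z(0+)=1+i+iZ(\pi-).$$

With $\rho=e^{-\pi}$ we have $Z(0+)=-\rho Z(\pi-)$. Hence

$$K_0(\pi-)=-\frac{1+\rho}{1+\rho^2}=:-M,\qquad K_0(2\pi-)=\frac{1-\rho}{1+\rho^2}\in(0,M).$$

For $0<s<\pi$, both components of $Z(\pi-s)$ are bounded in modulus by

$$Me^{-s}(|\cos s|+|\sin s|)\le Me^{-s}(1+s)<M .$$

So $K_0$ approaches its supremum $M$ only at $3\pi-$. Also, by (9), $K_0'(3\pi-)=2/(1+\rho^2)>1$.

After the four arcs of continuity are matched, $K_\sigma$ differs from $K_0$ by $O(|\sigma|)$. For small $\sigma$ it follows that $K_\sigma'=K_\sigma-K_\sigma(\cdot-3\pi)>1$ on a fixed left neighbourhood of $3\pi$. Outside this neighbourhood, $K_\sigma$ stays below $K_\sigma(3\pi-)$ by a fixed margin. This proves the upper bound. The lower bound follows from $K_\sigma(t)=-K_{-\sigma}(t-2\pi-\sigma)$. □

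**Proof of Lemma 2.** Gronwall's inequality bounds $\|x\|_{H^1}$ by a multiple of $|x(0)|+\|(|x'|-C|x|)_+\|_2$. Hence $\mathcal C(x)\ge c'\|x\|_{H^1}^2-C'$. By convexity and Fatou's lemma, $(x,u)\mapsto\int e^{-ra}L(a,x,u)\,da$ is weakly lower semicontinuous on $L_2\times L_2$. Assertion (i) follows from the compact embedding $H^1\subset C[0,\omega]$.

Let $x\in\mathcal X(\theta)$ and $\tilde x\in\mathcal X(\tilde\theta)$. Since $x'=\tilde x'$ a.e. on $\{x=\tilde x\}$,

$$\mathcal C(x\wedge\tilde x)+\mathcal C(x\vee\tilde x)=\mathcal C(x)+\mathcal C(\tilde x).$$

Comparing $x$ with $x\wedge\tilde x$ and $\tilde x$ with $x\vee\tilde x$ gives $(\theta-\tilde\theta)\int e^{-ra}h\,(x-\tilde x)_+\,da\ge0$. This proves monotonicity.

For $\theta=\tilde\theta$, the same identity shows that the compact convex set $\mathcal X(\theta)$ is a lattice, so it has a least and a greatest element. Finally, for each rational $a$, the ordered intervals $\{x(a):x\in\mathcal X(\theta)\}$ are nondegenerate for only countably many $\theta$. □

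**Proof of Lemma 3.**

*Step 1: the Hamiltonian system.* The Hamiltonian is concave in $y$ and convex in $\xi$. Suppose first that $(H_y,H_\xi)$ is Lipschitz in $(y,\xi)$ and bounded at the origin, uniformly in $a$. Suppose also that $V=(\ell^*)'$ is Lipschitz. Consider

$$x'=H_\xi,\qquad \xi'=r\xi-\zeta h-H_y,\qquad x(0)=V(\xi(0)),\qquad \xi(\omega)=0. \tag{22}$$

Differences of solutions satisfy linear systems of the form

$$\alpha'=-d_1\alpha+\sigma\beta+e_1,\qquad \beta'=(r+d_2)\beta+\kappa\alpha+e_2,\qquad \alpha(0)=\nu\beta(0)+e_0, \tag{23}$$

with bounded coefficients and $\sigma,\kappa,\nu\ge0$.

The homogeneous solution with $\beta(0)=1$ stays nonnegative and has $\beta(\omega)\ge c>0$. Shooting in $\xi(0)$ therefore gives a unique solution of (22). It also shows that, when $\beta(\omega)=0$,

$$\|\alpha\|_\infty+\|\beta\|_\infty\le C\big(|e_0|+\|e_1\|_1+\|e_2\|_1\big). \tag{24}$$

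The solution of (22) is a response. This follows by integration by parts from $\xi(0)\in\partial\ell(x(0))$ and the inequality

$$L(a,y,u)\ge\xi u-H(a,x,\xi)-H_y(a,x,\xi)(y-x),$$

which is an equality at $(x,x')$. We first prove (10) for solutions of (22).

*Step 2: smooth data.* Assume in addition that $H,V,h$ are smooth, $h>0$ and $V'\ge c>0$. In the variables $(hx,\xi/h)$ the Hamiltonian becomes $H(a,y/h,h\xi)+(h'/h)y\xi$, which has the same properties. So we may take $h=1$.

Let $(x_\theta,\xi_\theta)$ solve (22) with $\zeta=r\theta$, and put $\chi_\theta=\theta-\xi_\theta$. The derivatives $\alpha=\partial_\theta x_\theta$ and $\beta=\partial_\theta\xi_\theta$ satisfy (23) with

$$d_1=d_2=d=-H_{y\xi}\ge0,\qquad e_0=e_1=0,\qquad e_2=-r .$$

The solution of $P'=(r+2d)P+\sigma P^2-\kappa$, $P(\omega)=0$, is nonnegative and uniformly bounded. For $\gamma=\beta+P\alpha$ we obtain

$$\gamma'=(r+d+\sigma P)\gamma-r,\quad \gamma(\omega)=0,\qquad \alpha'=-(d+\sigma P)\alpha+\sigma\gamma,\quad \alpha(0)=\frac{\nu\gamma(0)}{1+\nu P(0)} .$$

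Hence $\gamma\ge0$, and $\alpha$ has a uniform positive lower bound. So does $1-\beta$, because $(1-\beta)'\le(r+d)(1-\beta)$ and $\beta(\omega)=0$.

Thus, for each $a$, both $\theta\mapsto x_\theta(a)$ and $\theta\mapsto\chi_\theta(a)$ are increasing diffeomorphisms of $\mathbf R$.

Put $\chi=Q-\xi$ and define $C^1$ functions $Y(a),Z(a)$ by $x_Y=x$ and $\chi_Z=\chi$. We suppress the argument $a$. By (22),

$$\chi'=r\chi+H_y(x,\xi),\qquad \xi_\theta'=-r\chi_\theta-H_y(x_\theta,\xi_\theta).$$

In the spirit of Hilbert's invariant integral, introduce

$$E=\int_Q^Z(x_\theta-x)\,d\theta-\int_Y^Z(x_\theta-x)\,\partial_\theta\xi_\theta\,d\theta .$$

At $a=\omega$ we have $\xi_\theta=0$ and $Z=Q$, so $E(\omega)=0$. At $a=0$ we have $\xi_Y=\xi$, and the second integral equals $\int_\xi^{\xi_Z}(V(s)-x)\,ds$. Substituting $s=\theta-\chi_Z$ gives

$$E(0)=\int_Z^Q\big[V(\theta-\chi_Z)-V(\theta-\chi_\theta)\big]d\theta\ge0 .$$

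Differentiate $E$, and integrate the term containing $\partial_\theta\xi_\theta'$ by parts in $\theta$. We get $E'=(x-x_Q)Q'+D$, where

$$D=(x_Z-x)\chi'+x'(\xi-\xi_Y)-\int_Z^Qx_\theta'\,d\theta-\int_Y^Z\big(x_\theta'\,\partial_\theta\xi_\theta-\xi_\theta'\,\partial_\theta x_\theta\big)d\theta .$$

The last integrand equals $\partial_\theta[H(x_\theta,\xi_\theta)]+r\chi_\theta\,\partial_\theta x_\theta$. Therefore

$$\begin{aligned}
D={}&r\int_Y^Z(\chi_Z-\chi_\theta)\,\partial_\theta x_\theta\,d\theta\\
&+\big[H(x,\xi_Y)-H(x,\xi)-H_\xi(x,\xi)(\xi_Y-\xi)\big]\\
&+\big[H(x,\xi)+H_y(x,\xi)(x_Z-x)-H(x_Z,\xi)\big]\\
&+\int_Z^Q\big[H_\xi(x_Z,\theta-\chi_Z)-H_\xi(x_\theta,\theta-\chi_\theta)\big]d\theta .
\end{aligned}$$

All four terms are nonnegative. For the first, this follows from the monotonicity of $x_\theta$ and $\chi_\theta$. For the second and third, it follows from convexity in $\xi$ and concavity in $y$. For the fourth, it follows from the same monotonicity together with $H_{y\xi}\le0\le H_{\xi\xi}$. Hence

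$$\int_0^\omega(x-x_Q)\,Q'\,da\le E(\omega)-E(0)\le0 .$$

For data as in Step 1, mollify $H-H(a,0,0)$ in all variables, mollify $V$ and $h$, and add $\varepsilon\xi$ to $V$ and $\varepsilon$ to $h$. This preserves the sign conditions and keeps the Lipschitz constants bounded. By (24), the solutions of (22) converge uniformly, so (10) persists.

*Step 3: general data.* Suppose that $\mathcal C$ is strictly convex. For $0<\varepsilon\le1$ put $\ell^\varepsilon(v)=\ell(v)+\varepsilon v^2/2$ and

$$L^\varepsilon(a,y,u)=\min_{\bar y}\Big[L(a,\bar y,u)+\frac{(y-\bar y)^2}{2\varepsilon}\Big]+\frac{\varepsilon u^2}2 .$$

Its Hamiltonian is

$$H^\varepsilon(y,\xi)=\inf_{\bar\xi}\,\sup_{\bar y}\Big[H(\bar y,\bar\xi)-\frac{(y-\bar y)^2}{2\varepsilon}+\frac{(\xi-\bar\xi)^2}{2\varepsilon}\Big].$$

Taking the supremum of a supermodular function over one factor of a product lattice preserves supermodularity [13, Theorem 2.7.6]. Apply this first in the variables $(\bar y,y,-\bar\xi)$, and then to the negative of the outer expression in $(y,\bar\xi,\xi)$. It shows that $H^\varepsilon$ satisfies (A2).

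Moreover, $H^\varepsilon(y,\xi)=F^*(y/\varepsilon,\xi)-y^2/(2\varepsilon)$, where $F=L+y^2/(2\varepsilon)+\varepsilon u^2/2$ is strongly convex. So its gradient is uniformly Lipschitz. The gradient is bounded at the origin, because (A1) bounds the minimizer of $F$ uniformly in $a$. Steps 1 and 2 therefore apply.

The expression minimized in $L^\varepsilon$ satisfies the lower bound in (A1), with constants independent of $\varepsilon$ and with an additional term $(y-\bar y)^2/(4\varepsilon)$. Also $\mathcal C^\varepsilon(x)\le\mathcal C(x)+C\varepsilon\|x\|_{H^1}^2$.

Hence the regularized responses are bounded in $H^1$, and their $L_2$ distance from the minimizing functions $\bar y$ tends to zero. By lower semicontinuity, they converge uniformly to the unique responses for $\mathcal C$. Dominated convergence gives (10).

Finally, let $x$ be any response for a general $\mathcal C$. Add $\varepsilon(y-x(a))^2$ to $L$. This preserves (A1) and (A2), makes the cost strictly convex, and keeps $x$ a response to $\zeta$.

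As $\varepsilon\to0$, the responses to $r\theta$ converge to $x_\theta$, boundedly for $\theta$ in compact sets, except on the countable set in Lemma 2(ii). On the preimage of that set under $Q$ we have $Q'=0$ almost everywhere. Passing to the limit proves (10). □
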